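# The Share of a Gaussian Ancestral Graph Model Generated by its Canonical DAG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every ancestral graph has the independence structure of its canonical DAG, which contains a hidden variable for each bi-directed edge and a selection variable for each undirected edge. We ask what share, by volume, of the Gaussian ancestral graph model this DAG generates. For sparse graphs there is a phase transition. If the undirected and bi-directed edges look locally like a tree with branching number at most $\pi/2$, the share decays at most subexponentially in the number of vertices. Otherwise it is exponentially small. For an Erdős–Rényi graph with mean degree below $\pi/2$, the share is bounded away from zero in probability. For a maximal ancestral graph without triangles, no other DAG with the same independence structure does better than the canonical one.

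*Key words:* Ancestral graph, canonical DAG, latent variable, selection variable, walk-summability, branching number, phase transition.

## 1 Introduction

Our aim is to measure how much of a Gaussian ancestral graph model can actually be produced by a directed acyclic graph (DAG) with hidden and selection variables.

Richardson and Spirtes (2002), cited below as RS, introduced ancestral graphs to describe DAG models after marginalizing and conditioning. They associated with each ancestral graph $\mathcal G$ a *canonical DAG* $\mathcal D(\mathcal G)$. An edge $\alpha\leftrightarrow\beta$ is replaced by a hidden common parent, and an edge $\alpha-\beta$ by a common child on which we condition. The two graphs imply the same independence relations among the observed variables.

They need not give the same distributions. Section 8.6 of RS contains two examples, a bi-directed triangle and an undirected four-cycle, in which some members of the Gaussian model $\mathcal N(\mathcal G)$ are not generated by $\mathcal D(\mathcal G)$. The examples leave open whether such distributions are exceptional or typical. If they are typical, then an ancestral graph model consists mostly of distributions that the process motivating it cannot produce.

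We standardize the parameters of the undirected and bi-directed edges, so that they become partial and residual correlations, and compare volumes. In the two examples the canonical DAG generates the shares

$$\tfrac12+\tfrac2{\pi^2}\approx0.70\qquad\text{and}\qquad\tfrac23+\tfrac2{\pi^2}\approx0.87 .$$

Every edge that closes a cycle lowers the share. One might therefore expect it to collapse once the number of independent cycles is proportional to the number $n$ of vertices. For a random graph this happens when the mean degree exceeds $1$. In fact the share stays of constant order for every mean degree below $\pi/2$, and is exponentially small in $n$ for every mean degree above $\pi/2$. The same constant governs general sparse graphs, with the branching number of the local limit in place of the mean degree.

Section 2 fixes notation. Section 3 describes the distributions generated by the canonical DAG. It also shows that, in the absence of triangles, all other DAGs with the same independence structure together add only a null set (Theorem 3.3).

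Sections 4 and 5 study the effect of deleting an edge and compare an arbitrary graph with a tree. Section 6 gives a lower bound on the share that is valid for every graph (Theorem 6.1).

The main result, Theorem 7.1, is proved in Section 7. Earlier work is described in Section 8, and Section 9 discusses the scope of the results.

## 2 Definitions and Notation

### 2.1 Ancestral Graphs

We use the terminology of RS and ignore means. Let $\mathcal G$ be an ancestral graph on $V$, and let $\mathrm{un}_{\mathcal G}$ be the set of vertices with no arrowheads. The model $\mathcal N(\mathcal G)$ consists of the normal distributions with covariance matrix

$$B^{-1}\begin{pmatrix}\Lambda^{-1}&0\\0&\Omega\end{pmatrix}B^{-\top}.$$

Here $\Lambda$ and $\Omega$ are positive definite and are indexed by $\mathrm{un}_{\mathcal G}$ and its complement, while $B$ has unit diagonal. The off-diagonal entries of $\Lambda,\Omega,B$ are supported on the undirected, bi-directed and directed edges respectively.

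A DAG $\mathcal D$ on $V\,\dot\cup\,S\,\dot\cup\,L$ *generates* $N$ if $N$ is the law of $X_V$ given $X_S$ under some non-singular normal distribution that is Markov with respect to $\mathcal D$. We use the following results of RS, the first three of which concern the transformed graph $\mathcal G=\mathcal D[^S_L$.

* **(R1)** $\mathcal G$ is a maximal ancestral graph. Two sets are m-separated given $Z$ in $\mathcal G$ if and only if they are d-separated given $Z\cup S$ in $\mathcal D$ (Theorem 4.18, Corollary 4.19).
* **(R2)** Vertices $\alpha,\beta$ are adjacent in $\mathcal G$ if and only if a path with interior in $L$ joins them in the moral graph of $\mathrm{an}_{\mathcal D}(\{\alpha,\beta\}\cup S)$. The edge has an arrowhead at $\alpha$ if and only if $\alpha\notin\mathrm{an}_{\mathcal D}(\{\beta\}\cup S)$ (Section 4.2.1, Theorem 4.2).
* **(R3)** $V\cap\mathrm{an}_{\mathcal D}(\mathrm{un}_{\mathcal G}\cup S)=\mathrm{un}_{\mathcal G}$ (Lemma 4.9, Corollary 4.10).
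* **(R4)** In a maximal ancestral graph, let $\alpha,\beta\in W=\mathrm{ant}(W)$ be m-connected given $W\setminus\{\alpha,\beta\}$. Then a path in $W$ joins them on which every interior vertex is a collider. If all these colliders are anterior to $\{\alpha,\beta\}$, then $\alpha$ and $\beta$ are adjacent (Theorem 3.18, Corollary 4.3).
* **(R5)** The distribution determines $(\Lambda,B,\Omega)$. The matrix $\Omega$ is the covariance matrix of the residuals $\epsilon_v$ from regressing each $X_v$ on its parents (Theorem 8.7, Corollary 8.8).

### 2.2 The Share $p(H)$

Let $H=(V,E)$ be a simple graph with $m$ edges. For $w\in\mathbb R^E$, let $M(w)$ be the symmetric matrix with entries $w_{xy}$ on the edges and zeros elsewhere. We write

$$K=\mathrm{diag}(k)-M(w),\qquad \bar K=\mathrm{diag}(k)-M(|w|),\qquad r_{xy}=w_{xy}/\sqrt{k_xk_y}.$$

The matrix $K$ is *walk-summable* if $\bar K\succ0$, and *weakly walk-summable* if $\bar K\succeq0$. If $w\ge0$ and $K\succ0$, the Neumann series expresses each entry of $K^{-1}$ as a convergent sum of non-negative terms indexed by walks.

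Define

$$\mathcal E(H)=\{r: I-M(r)\succ0\},\qquad \mathcal W(H)=\{r: I-M(|r|)\succ0\},\qquad p(H)=\frac{\operatorname{vol}\mathcal W(H)}{\operatorname{vol}\mathcal E(H)},$$

with $p(H)=1$ if $m=0$. Since $u^\top M(r)u\le|u|^\top M(|r|)|u|$, the set $\mathcal W(H)$ is the intersection of the images of $\mathcal E(H)$ under all changes of sign of the coordinates. Both sets are therefore bounded, open and convex, and $\mathcal W(H)\subseteq\mathcal E(H)$.

For an ancestral graph, let $H(\mathcal G)$ be the simple graph formed by its undirected and bi-directed edges. For $N\in\mathcal N(\mathcal G)$ put $K_{\mathcal G}(N)=\mathrm{diag}(\Lambda,\Omega)$. The standardized entries $r$ of this matrix range over $\mathcal E(H(\mathcal G))$, independently of $k$ and $B$.

### 2.3 Local Limits and Branching Numbers

The *$\ell$-ball* at a vertex is the rooted subgraph induced by the vertices within distance $\ell$ of it. Graphs $H_n$ *converge locally* to a random, connected, locally finite rooted graph $(T,o)$ if, for every $\ell$, the $\ell$-ball at a uniformly chosen vertex converges in law to the $\ell$-ball at $o$. If $o$ almost surely lacks some measurable property, then almost surely every vertex of $T$ lacks it (Aldous and Lyons, 2007, Lemma 2.3).

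In a rooted tree, $|z|$ denotes the depth of $z$. A *cutset* is a finite set of non-root vertices that meets every infinite path from the root. The *branching number* (Lyons, 1990) is

$$\mathrm{br}(T)=\inf\Big\{\lambda>0:\ \inf_{\text{cutsets }\Pi}\ \sum_{z\in\Pi}\lambda^{-|z|}=0\Big\}.$$

It does not depend on the root. For a Galton–Watson tree with mean offspring $c>1$, it equals $c$ almost surely on survival.

If $\lambda<\mathrm{br}(T)$, the max-flow min-cut theorem gives a *flow* $f$ with $f(o)>0$ and $0\le f(z)\le\lambda^{-|z|}$. Here a flow is a function whose value at each vertex is the sum of its values at the children (Lyons and Peres, 2016, Chapter 3).

## 3 Distributions Generated by DAGs

### 3.1 The Canonical DAG

The first lemma is known (Boman et al., 2005; Malioutov et al., 2006).

**Lemma 3.1** *Suppose $K=\Delta+\sum_{e\in E}K_e$, where $\Delta\succeq0$ is diagonal and $K_e\succeq0$ is supported on the endpoints of $e$. Then $K$ is weakly walk-summable, and it is walk-summable if $\Delta\succ0$. Conversely, every walk-summable $K$ has this form with $\Delta\succ0$ and $\operatorname{rank}K_e\le1$.*

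*Proof:* Changing the sign of the off-diagonal entries of $K_e$ preserves semidefiniteness, which gives the first assertion. For the converse put $u=\bar K^{-1}\mathbf 1>0$. Give $K_{e}$, for $e=xy$, the off-diagonal entry $-w_e$ and the diagonal entries $|w_e|u_y/u_x$ at $x$ and $|w_e|u_x/u_y$ at $y$. The remainder is $\Delta=\mathrm{diag}(1/u_x)$. □

**Proposition 3.2** *A distribution $N\in\mathcal N(\mathcal G)$ is generated by $\mathcal D(\mathcal G)$ if and only if $K_{\mathcal G}(N)$ is walk-summable.*

*Proof:* The vertices in $\mathrm{un}_{\mathcal G}$ have no parents in $\mathcal D(\mathcal G)$, so their concentration matrix is diagonal. Conditioning on the common child of $\alpha$ and $\beta$ adds to it an arbitrary positive semidefinite matrix of rank at most one, supported on $\{\alpha,\beta\}$.

The equations for the other vertices are unaffected, and their coefficients are unrestricted. Their errors have a diagonal covariance matrix plus one such term for each hidden parent. Now apply Lemma 3.1 and (R5). □

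Thus $p(H(\mathcal G))$ is the share of $\mathcal N(\mathcal G)$ generated by the canonical DAG, whatever the values of $B$ and $k$.

### 3.2 Without Triangles No DAG Does Better

A complete DAG generates every non-singular normal distribution, so we compare $\mathcal D(\mathcal G)$ only with DAGs that imply the same independence relations.

**Theorem 3.3** *Let $\mathcal G$ be a maximal ancestral graph with no three mutually adjacent vertices. If $N$ is generated by a DAG $\mathcal D$ such that $\mathcal D[^S_L$ is Markov equivalent to $\mathcal G$, then $K_{\mathcal G}(N)$ is weakly walk-summable.*

In words, all such DAGs together reach no further than the closure of $\mathcal W(H(\mathcal G))$, which has the same volume. The matrix $K_{\mathcal G}(N)$ is defined because $N\in\mathcal N(\mathcal G)$, by Corollaries 8.19 and 8.20 of RS. The proof has two parts.

*Proof when $\mathcal G=\mathcal D[^S_L$:* Put $U=\mathrm{un}_{\mathcal G}$ and $A=\mathrm{an}_{\mathcal D}(U\cup S)$, so that $A\cap V=U$ by (R3). We first note the following.

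(∗) *If a walk with interior in $L$ joins distinct $\alpha,\beta\in V$ in the moral graph of $\mathrm{an}_{\mathcal D}(\{\alpha,\beta\})\cup A$, then $\alpha$ and $\beta$ are adjacent in $\mathcal G$.*

Indeed, let $W=\mathrm{ant}_{\mathcal G}(\{\alpha,\beta\})\cup U$. By the moralization criterion and (R1), $\alpha$ and $\beta$ are m-connected given $W\setminus\{\alpha,\beta\}$. No collider lies in $U$, so (R4) applies.

Let $J$ range over the connected components of $A\cap L$ in the moral graph of $A$, and let $\partial J$ be the set of neighbours of $J$ in $U$. The concentration matrix of $X_{A\setminus S}$ given $X_S$ is a sum of positive semidefinite terms, each supported on a complete set of this moral graph. Each term meets at most one $J$.

Group the terms by $J$ and minimize the quadratic form over each $x_J$. This expresses $\Lambda$ as a sum of positive semidefinite matrices whose supports are complete in $\mathcal G$, by (∗). The supports have at most two elements, so $\Lambda$ is weakly walk-summable by Lemma 3.1.

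Given $X_S$, each $X_J$ is a linear function of $X_{\partial J}$ plus a residual vector. Call these residual vectors, and the error terms of the vertices in $L\setminus A$, *sources*. The sources, the error terms of the vertices in $V\setminus U$, and $X_U$ are mutually independent.

Say that $z$ *feeds* $v\in V\setminus U$ if there is a directed path from $z$ to $v$ with interior in $L\setminus A$. Substituting for all latent variables in the equation for $X_v$ gives

$$X_v=\sum_{y\in V}a_{vy}X_y+\epsilon_v,$$

where $\epsilon_v$ is the error term of $v$ plus a linear combination of sources.

If $a_{vy}\ne0$, then either $y$ feeds $v$, or $y\in\partial J$ and some vertex of $J$ feeds $v$. By (∗), $y$ and $v$ are adjacent. Since $y$ is in $U$ or is an ancestor of $v$, the edge is $y\to v$.

If one source occurs in both $\epsilon_v$ and $\epsilon_{v'}$, there is a walk from $v$ to $v'$ as in (∗) whose second vertex is a latent parent of $v$. So $v$ and $v'$ are adjacent.

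Suppose that $v\to v'$. Then $v\in\mathrm{an}_{\mathcal D}(v')$. As $v\notin U$, some edge from a vertex $y\neq v'$ has an arrowhead at $v$. By (R2), $v$ has no child in $\mathrm{an}_{\mathcal D}(\{y,v\}\cup S)$, so the path from $y$ to $v$ given by (R2) arrives from a parent of $v$. Any two parents of $v$ are joined in the moral graph, so we may concatenate the two walks and omit $v$. By (∗), $y$ and $v'$ are adjacent, which gives a triangle. The case $v'\to v$ is symmetric, and hence $v\leftrightarrow v'$.

The displayed equations are therefore a parametrization of $\mathcal G$. Each source contributes to $\Omega$ a positive semidefinite matrix supported on a vertex or a bi-directed edge. Lemma 3.1 and (R5) complete this case. □

*Proof in general:* Markov equivalent maximal ancestral graphs have the same adjacencies and unshielded colliders (Ali et al., 2009). In the absence of triangles, $\mathcal G$ and $\mathcal G'=\mathcal D[^S_L$ therefore have the same colliders. We show that weak walk-summability is the same condition on $N$ for both graphs.

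Eliminating a leaf $x$ with neighbour $y$, by taking a Schur complement, subtracts $w_{xy}^2/k_x$ from $k_y$ in both $K$ and $\bar K$. So leaves and isolated vertices may be eliminated without affecting the condition.

Repeated elimination reduces $\Lambda$ to the concentration matrix of $X_C$, where $C$ is the largest subgraph of the undirected part with minimum degree at least two. Suppose an edge of $C$ had an arrowhead in $\mathcal G'$. Continue from that arrowhead along an infinite walk in $C$ that never backtracks. There are no colliders on the walk, and an arrowhead cannot meet an undirected edge. Every later edge therefore points forward in $\mathcal G'$, giving a directed cycle. So $C$ is undirected in $\mathcal G'$, and by symmetry it is the same for both graphs.

Next let $C'$ be the set of vertices with at least two arrowheads. This set, and the arrowheads at its members, are common to both graphs. Any other vertex $x$ indexing $\Omega$ is either isolated in $H(\mathcal G)$, or is a leaf with no parents, in which case $\epsilon_x=X_x$. Eliminating these vertices reduces $\Omega$ to the covariance matrix of

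$$\epsilon'_z=\epsilon_z-\sum_{x\notin C',\ x\leftrightarrow z}\frac{\omega_{zx}}{\omega_{xx}}X_x,\qquad z\in C'.$$

The $X_x$ in this sum are independent of one another. They are also independent of the parents of $z$, since neither $x$ nor its only spouse $z$ is an ancestor of those parents. So $\epsilon'_z$ is the residual from regressing $X_z$ on all vertices whose edge has an arrowhead at $z$, except spouses in $C'$. This description is the same for $\mathcal G$ and $\mathcal G'$. □

## 4 Deleting an Edge

From here on only the simple graph $H$ is involved. It is convenient to let the diagonal vary.

Let $Z(H)$ be the integral of $e^{-\operatorname{tr}K}\,dk\,dw$ over $K\succ0$, and let $Z_+(H)$ be the same integral restricted to $w\ge0$. Write $\mathbb E_H$ and $\mathbb E_H^+$ for expectation under the corresponding probability measures. Substituting $r$ for $w$ gives

$$\frac{Z(H)}{\operatorname{vol}\mathcal E(H)}=\frac{2^mZ_+(H)}{\operatorname{vol}\mathcal W(H)}=\prod_v\Gamma\big(1+\tfrac12\deg v\big).\tag{1}$$

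Under both measures $r$ is uniform on its range, and $k_v$ is gamma distributed with shape and mean $1+\frac12\deg v$. Put

$$z(H)=(2/\pi)^mZ(H),\qquad q(H)=(4/\pi)^mZ_+(H),\qquad\text{so that}\quad p(H)=q(H)/z(H).$$

Define

$$\phi(t)=\iint_{\alpha,\beta>0,\ \alpha\beta>t^2}e^{-\alpha-\beta}\,d\alpha\,d\beta=\int_0^\infty e^{-\alpha-t^2/\alpha}d\alpha,\qquad \eta(t)=\frac{\phi(t)}{\int_t^\infty\phi}.$$

Then $\phi(0)=1$, $\int_{\mathbb R}\phi=\pi/2$ and $\eta(0)=4/\pi$.

**Lemma 4.1** *We have $e^{-2|t|}\le\phi(t)\le1$. The function $\eta$ is non-decreasing, and $4/\pi<\eta(t)\le2$ for $t>0$.*

*Proof:* Since $(\alpha+s)(\beta+s)\ge(\sqrt{\alpha\beta}+s)^2$, we have $\phi(t+s)\ge e^{-2s}\phi(t)$ for $s,t\ge0$. This gives the lower bound on $\phi$ and the upper bound on $\eta$.

The function $\phi$ is a marginal of a log-concave function, hence log-concave (Prékopa, 1973). So $\phi(t+s)/\phi(t)$ is non-increasing in $t$, and $\eta$ is non-decreasing.

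If $\eta(t)=\eta(0)$ for some $t>0$, then $\phi(t+s)=\phi(t)\phi(s)$ for all $s\ge0$. By concavity $\log\phi$ is then linear on $[0,\infty)$, so $\phi(s)=e^{-4s/\pi}$. But $\alpha\beta>s^2$ implies $\alpha+\beta>2s$, so $\phi(s)\le(1+2s)e^{-2s}$, a contradiction. □

For an edge $e=xy$, put $R=V\setminus\{x,y\}$ and $c_e=K_{xR}K_{RR}^{-1}K_{Ry}$. The Schur complement of $K$ on $\{x,y\}$ has the form

$$\begin{pmatrix}\alpha&-(w_e+c_e)\\-(w_e+c_e)&\beta\end{pmatrix}.\tag{2}$$

If $w\ge0$, then $c_e$ is a sum over the walks from $x$ to $y$ with non-empty interior in $R$. The weight of a walk is the product of $w$ over its edges, divided by the product of $k$ over its interior vertices.

**Lemma 4.2** *For every edge $e=xy$,*

$$\frac{z(H-e)}{z(H)}=\mathbb E_H\,\phi(c_e),\qquad \frac{q(H-e)}{q(H)}=\frac\pi4\,\mathbb E_H^+\,\eta(c_e).$$

*Under $\mathbb E_H^+$, the variable $w_e$ has density at most $2$. Further,*

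$$0\le\log p(H-e)-\log p(H)\le2(\deg x+\deg y),\tag{3}$$

*and the first inequality is strict if $e$ lies on a cycle.*

*Proof:* By (2), integrating out $k_x$ and $k_y$ leaves $\phi(w_e+c_e)$ times a function of the remaining coordinates. The two identities follow by comparing the value at $w_e=0$ with the integral over $w_e$. Under $\mathbb E^+_H$, the conditional density of $w_e$ given those coordinates is at most $\eta(c_e)\le2$.

The first ratio is at most $1$, and the second lies in $[1,\pi/2]$. The second exceeds $1$ if $e$ lies on a cycle, since then $c_e>0$ almost surely. Finally $2|c_e|\le k_x+k_y$, so Jensen's inequality gives

$$\mathbb E_H\phi(c_e)\ge\exp\{-2-\tfrac12(\deg x+\deg y)\}.$$

As $\deg x+\deg y\ge2$, these bounds imply (3). □

Deleting all the edges in turn gives

$$p(H)\le q(H)\le1\le z(H).\tag{4}$$

Note also that $p$ is multiplicative over connected components.

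## 5 Comparison with a Tree

Write $\Sigma=K^{-1}$ and $\rho_{xy}=\Sigma_{xy}/\sqrt{\Sigma_{xx}\Sigma_{yy}}$.

### 5.1 Coordinates on a Subtree

Let $\tau$ be a subtree of $H$, not necessarily induced. Number its vertices $v_0,\dots,v_\ell$ so that each $v_j$ with $j\ge1$ has exactly one earlier neighbour $v_{j^-}$ in $\tau$. Put $V_j=V\setminus\{v_0,\dots,v_{j-1}\}$ and $R=V_{\ell+1}$, and define

$$d_j=\frac{\det K_{V_jV_j}}{\det K_{V_{j+1}V_{j+1}}}\quad(j\ge0),\qquad \xi_j=\frac{w_{v_{j^-}v_j}}{\sqrt{d_j}}\quad(j\ge1).$$

For $i<j$, let $b_{ij}$ be $K_{v_iR}K_{RR}^{-1}K_{Rv_j}$, plus $w_{v_iv_j}$ if $v_iv_j$ is an edge of $H$ outside $\tau$. When $w\ge0$ we have $b_{ij}\ge0$.

Let $\mu$ be the law under which the variables $d_j,\xi_j$ are independent, with the following distributions:

* $d_0$ is standard exponential;
* for $j\ge1$, $d_j$ is gamma with shape $3/2$ and scale $1$;
* $\xi_j$ has density $2\pi^{-1/2}e^{-\xi^2}$ on $(0,\infty)$.

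**Lemma 5.1** *Under $\mathbb E^+_H$, condition on all coordinates of $(k,w)$ except those of the vertices and edges of $\tau$. Then $(\xi,d)$ has density proportional to $e^{-Q}$ with respect to $\mu$. Here $Q$ is a polynomial in the $b_{ij}$, $\xi_j$ and $d_j^{-1/2}$, with non-negative coefficients depending only on the numbered tree, and $Q=0$ when $b=0$.*

*Proof:* The conditioning fixes $b$. Let $\tilde K$ be the Schur complement of $K$ on the vertices of $\tau$. Its diagonal and the $w_e$, $e\in\tau$, have conditional density proportional to $e^{-\operatorname{tr}\tilde K}$ on the set where $\tilde K\succ0$ and $w\ge0$.

Write $\tilde K=\Psi\Psi^\top$, where $\Psi$ is upper triangular with diagonal entries $\sqrt{d_j}$ and entries $-\psi_{ij}$ above the diagonal. Comparing entries gives

$$\psi_{ij}=\xi_j\mathbf 1\{i=j^-\}+d_j^{-1/2}\Big(b_{ij}+\sum_{l>j}\psi_{il}\psi_{jl}\Big),\qquad \operatorname{tr}\tilde K=\sum_jd_j+\sum_{i<j}\psi_{ij}^2.\tag{5}$$

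For fixed $w$, the map from the diagonal of $\tilde K$ to $d$ is a triangular bijection onto $(0,\infty)^{\ell+1}$ with Jacobian one. Passing from $w$ to $\xi$ contributes the factor $\prod_{j\ge1}\sqrt{d_j}$. The density is therefore as stated, with

$$Q=\sum_{i<j}\psi_{ij}^2-\sum_j\xi_j^2.$$

Downward induction on $j$ in (5) shows that $\psi_{ij}-\xi_j\mathbf 1\{i=j^-\}$ is a polynomial with non-negative coefficients. The same induction shows that it vanishes when $b=0$: each later column $l$ then has only one non-zero off-diagonal entry, so $\psi_{il}\psi_{jl}=0$. □

Put $\theta_j=\xi_j/\sqrt{d_j}$, and let $\Theta_j$ be the product of the $\theta$'s along the path in $\tau$ from $v_0$ to $v_j$.

Suppose $b=0$, and let $X$ be normal with concentration matrix $\tilde K$. Then $\operatorname{Var}X_0=1/d_0$, and $X_j-\theta_jX_{j^-}$ is independent of the earlier variables, with variance $1/d_j$. Hence $\operatorname{Var}X_j\ge\Theta_j^2/d_0$, and

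$$1-\rho^2_{v_{j^-}v_j}\le\frac{d_0}{d_j\Theta_j^2}\qquad\text{when }b=0.\tag{6}$$

### 5.2 Decay of Correlations

**Lemma 5.2** *Let $x\ne y$. Let $\mathcal P$ be a set of paths starting at $x$, each with at least one edge, such that every path from $x$ to $y$ begins with a member of $\mathcal P$. Writing $|P|$ for the number of edges of $P$,*

$$\mathbb E_H^+\rho_{xy}\le\sum_{P\in\mathcal P}(2/\pi)^{|P|-1}.$$

*Proof:* By Cramer's rule, $\Sigma_{xy}$ is a sum over the paths from $x$ to $y$ (Jones and West, 2005). The term for a path is the product of $w$ along it, times the principal minor of $K$ on the remaining vertices, divided by $\det K$. All terms are non-negative.

Fix $P=(v_0,\dots,v_\ell)\in\mathcal P$ and take $\tau=P$. We may assume $y\in V_\ell$, since otherwise no path to $y$ begins with $P$. By the same expansion for $K_{V_\ell V_\ell}$, the paths beginning with $P$ contribute

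$$\frac{\prod_{j=1}^\ell\xi_j\sqrt{d_j}}{d_0\cdots d_{\ell-1}}\,\big(K_{V_\ell V_\ell}^{-1}\big)_{v_\ell y}.$$

The diagonal entry of $K_{V_\ell V_\ell}^{-1}$ at $v_\ell$ is $1/d_\ell$, and the one at $y$ is at most $\Sigma_{yy}$. So the last factor is at most $\sqrt{\Sigma_{yy}/d_\ell}$. Since $\Sigma_{xx}=1/d_0$, the contribution to $\rho_{xy}$ is at most

$$\prod_{j=1}^\ell\xi_j\,d_{j-1}^{-1/2}.$$

This product is increasing in the $\xi_j$ and $d_j^{-1/2}$, whereas $e^{-Q}$ is decreasing. Under a product measure, two such functions have non-positive covariance (Harris, 1960). By Lemma 5.1, the expectation of the product is thus at most its expectation under $\mu$, which is

$$\pi^{-\ell/2}\cdot\sqrt\pi\cdot(2/\sqrt\pi)^{\ell-1}=(2/\pi)^{\ell-1}.\qquad\square$$

## 6 A Lower Bound for the Share

Lemma 5.2 says nothing directly about points outside $\mathcal W(H)$. However, convexity allows us to bound the volume of $\mathcal E(H)$ by an integral over the boundary of $\mathcal W(H)$.

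**Theorem 6.1** *For every graph $H$,*

$$\log\frac1{p(H)}\le\sum_{xy\in E}(\deg x+\deg y)\;\mathbb E^+_{H-xy}\,\rho_{xy}.$$

*Proof:* Both sides are additive over components, and $p=1$ if $m\le1$. So let $H$ be connected with $m\ge2$. Write $\mathcal E,\mathcal W$ for the two convex sets and $h_{\mathcal E},h_{\mathcal W}$ for their support functions. Let $\nu$ be the outer unit normal and $dS$ the surface measure on $\partial\mathcal W$.

Minkowski's first inequality (Schneider, 2014, Theorem 7.2.1) states that

$$\Big(\frac1m\int_{\partial\mathcal W}h_{\mathcal E}(\nu)\,dS\Big)^m\ge(\operatorname{vol}\mathcal W)^{m-1}\operatorname{vol}\mathcal E .$$

Since $\int h_{\mathcal W}(\nu)\,dS=m\operatorname{vol}\mathcal W$ and $\log(1+t)\le t$, it follows that

$$\log\frac1{p(H)}\le\frac1{\operatorname{vol}\mathcal W}\int_{\partial\mathcal W}\big(h_{\mathcal E}(\nu)-h_{\mathcal W}(\nu)\big)\,dS.\tag{7}$$

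Almost every $r\in\partial\mathcal W$ has no zero coordinate. At such a point the largest eigenvalue of $M(|r|)$ equals $1$ and is simple, with a positive unit eigenvector $u$. The normal $\nu$ is a positive multiple of the vector $g$ with $g_{xy}=\operatorname{sign}(r_{xy})u_xu_y$, and $h_{\mathcal W}(g)=\langle g,r\rangle=\frac12$.

Given a spanning tree $F$, choose signs $\sigma_v=\pm1$ such that $\sigma_x\sigma_y=\operatorname{sign}(r_{xy})$ on the edges of $F$. Call an edge *frustrated* if this equation fails on it. Every $r'\in\mathcal E$ satisfies $|r'_e|<1$. Applying $I-M(r')\succ0$ to the vector $(\sigma_vu_v)$ also gives $\sum_{xy\in E}\sigma_x\sigma_yu_xu_yr'_{xy}<\frac12$. Hence

$$h_{\mathcal E}(\nu)-h_{\mathcal W}(\nu)\le2\sum_{e\text{ frustrated}}|\nu_e|.$$

Now choose $F$ at random, with probability proportional to the product of the conductances $|r_{xy}|u_xu_y$ of its edges. Changing the sign of $r_e$ preserves $dS$, $|\nu_e|$ and the law of $F$. If $e\notin F$, it changes whether $e$ is frustrated. Consequently

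$$\int_{\partial\mathcal W}(h_{\mathcal E}-h_{\mathcal W})(\nu)\,dS\le\sum_e\int_{\partial\mathcal W}\Pr(e\notin F)\,|\nu_e|\,dS.\tag{8}$$

By Kirchhoff's formula, $\Pr(e\in F)$ is the conductance of $e$ times the effective resistance between its endpoints (Lyons and Peres, 2016, Section 4.2). Put $K=I-M(|r|)$, whose proper principal submatrices are positive definite. Since $Ku=0$, the Laplacian of the network is $\mathrm{diag}(u)K\,\mathrm{diag}(u)$.

By (2), the effective conductance between the endpoints of $e=xy$ is $u_xu_y(|r_e|+c_e)$. As $K$ is singular, $|r_e|+c_e=\sqrt{\alpha\beta}$. Therefore

$$\Pr(e\notin F)=\frac{c_e}{|r_e|+c_e}=\frac{c_e}{\sqrt{\alpha\beta}}.$$

Again by (2), setting $r_e=0$ makes $K$ positive definite, and $c_e/\sqrt{\alpha\beta}$ is the value of $\rho_{xy}$ for the resulting matrix.

Up to null sets, the two parts of $\partial\mathcal W$ on which $r_e>0$ and $r_e<0$ each project injectively into $\mathcal W(H-e)$. The projection carries $|\nu_e|\,dS$ to Lebesgue measure. So the term for $e$ in (8) is at most $2\operatorname{vol}\mathcal W(H-e)\,\mathbb E^+_{H-e}\rho_{xy}$.

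Finally, we use (1), Lemma 4.2 and the inequality $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$:

$$\frac{2\operatorname{vol}\mathcal W(H-e)}{\operatorname{vol}\mathcal W(H)}=\mathbb E_H^+\eta(c_e)\prod_{v\in\{x,y\}}\frac{\Gamma(1+\frac12\deg v)}{\Gamma(\frac12+\frac12\deg v)}\le\sqrt{(1+\deg x)(1+\deg y)}\le\deg x+\deg y .$$

Substituting in (7) completes the proof. □

**Corollary 6.2** *For every graph $H$,*

$$p(H)\ge\exp\Big\{-\frac{\pi^2}2\sum_{C}\Big(\frac2\pi\Big)^{|C|}\sum_{v\in C}\deg v\Big\},$$

*where $C$ ranges over the cycles of $H$.*

*Proof:* Apply Lemma 5.2 to the set of all paths from $x$ to $y$ in $H-xy$. These correspond to the cycles $C$ through $xy$, and have $|C|-1$ edges. □

## 7 The Threshold at $\pi/2$

**Theorem 7.1** *Let $H_n$ be graphs on $n$ vertices that converge locally to $(T,o)$.*

*(i) Suppose $T$ is almost surely a tree with $\mathrm{br}(T)\le\pi/2$, and the squared degree of a uniformly chosen vertex of $H_n$ is uniformly integrable. Then $p(H_n)=e^{-o(n)}$.*

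*(ii) Suppose that, with positive probability, $T$ contains a cycle or is a tree with $\mathrm{br}(T)>\pi/2$. Then there is $\kappa>0$, depending only on the law of $(T,o)$, such that $p(H_n)\le e^{-\kappa n}$ for all large $n$.*

The index $n$ may run through any infinite set of integers. Every sequence of graphs with bounded degrees has a locally convergent subsequence, so the theorem decides in all such cases whether the share is exponentially small.

### 7.1 Below the Threshold

*Proof of (i):* Fix $0<t<1$ and $\ell\ge1$. Form $H'$ by retaining each edge of $H_n$ independently with probability $t$. Degrees below refer to $H_n$. By (3), the expected value of $\log p(H')-\log p(H_n)$ is at most $2(1-t)\sum_x(\deg x)^2$.

If the $\ell$-ball at $x$ is a tree, put

$$\varepsilon_\ell(x)=\min\Big\{1,\ \frac\pi2\min_\Pi\sum_{z\in\Pi}(2t/\pi)^{|z|}\Big\},$$

where $\Pi$ ranges over the sets of non-root vertices of the ball that meet every path from $x$ to depth $\ell$. Otherwise put $\varepsilon_\ell(x)=1$.

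In the first case, a path from $x$ to a neighbour $y$ that avoids the edge $xy$ must leave the ball. It therefore begins with the tree path to some $z\in\Pi$, and this tree path is present in $H'$ with probability $t^{|z|}$. Apply Theorem 6.1 to $H'$ and Lemma 5.2 to each $H'-xy$, and average over $H'$. This gives

$$\frac1n\log\frac1{p(H_n)}\le\frac1n\sum_x(\deg x)^2\big\{2(1-t)+\varepsilon_\ell(x)\big\}.$$

By local convergence and uniform integrability, the right side tends to $\mathbb E\big[(\deg o)^2\{2(1-t)+\varepsilon_\ell(o)\}\big]$.

Since $\pi/(2t)>\mathrm{br}(T)$, the tree $T$ has cutsets with arbitrarily small sums $\sum(2t/\pi)^{|z|}$. By König's lemma, each cutset is an admissible $\Pi$ for all large $\ell$. So $\varepsilon_\ell(o)\to0$ almost surely. Let $\ell\to\infty$, using dominated convergence, and then let $t\to1$. □

### 7.2 Rays of Strong Correlation

Above the threshold, we shall see that the law $\mu$ produces infinite paths along which the correlations tend rapidly to one. A finite graph cannot have many vertices at which three such paths meet.

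Extend $\mu$ to an infinite rooted tree by attaching independent pairs $(\xi_z,d_z)$ to the non-root vertices. The next lemma is essentially a case of results of Lyons and Pemantle (1992). We include a proof.

**Lemma 7.2** *If $\mathrm{br}(T)>\pi/2$, then with positive $\mu$-probability there is an infinite path from the root along which $\sum_z(d_z\Theta_z^2)^{-1}<\infty$.*

*Proof:* For $-1<s<3$,

$$\mathbb E_\mu\theta^s=\frac2\pi\,\Gamma\Big(\frac{1+s}2\Big)\Gamma\Big(\frac{3-s}2\Big).$$

This function is convex and symmetric about $s=1$, so its minimum is $2/\pi$. By Cramér's theorem, $\mu(\theta_1\cdots\theta_j>1)^{1/j}\to2/\pi$.

Fix $\lambda$ with $\pi/2<\lambda<\mathrm{br}(T)$. We can then choose $j$ and $\varepsilon\in(0,1)$ such that the event

$$\theta_1\cdots\theta_j>1+\varepsilon,\qquad \theta_l,d_l>\varepsilon\quad(1\le l\le j)$$

has probability $a>\lambda^{-j}$.

Call a vertex at depth $ij$ *good* if this event holds on each of the $i$ consecutive blocks of $j$ edges leading to it. Take a flow $f$ as in Section 2.3, and put $Y_i=a^{-i}\sum f(z)$, summing over the good vertices at depth $ij$. Then $\mathbb EY_i=f(o)$.

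Two vertices at this depth whose paths share exactly $s$ complete blocks are both good with probability at most $a^{2i-s-1}$. Hence

$$\mathbb EY_i^2\le\sum_{s\ge0}a^{-s-1}\sum_{|z|=sj}f(z)^2\le\frac{f(o)}a\sum_{s\ge0}(a\lambda^j)^{-s}<\infty.$$

By the Cauchy–Schwarz inequality, the decreasing events $\{Y_i>0\}$ have probabilities bounded away from zero. On their intersection, König's lemma gives an infinite path on which every block satisfies the event above. Along this path $d_z>\varepsilon$, and $\Theta_z$ grows at least geometrically. □

**Lemma 7.3** *If $\mathrm{br}(T)>\pi/2$, there is a vertex $v$ such that at least three components of $T-v$ have branching number greater than $\pi/2$.*

*Proof:* Call a vertex *rich* if its subtree of descendants has branching number greater than $\pi/2$. The root is rich, and by local finiteness every rich vertex has a rich child.

Suppose the rich descendants of a rich vertex formed a single path. For any $\lambda>\pi/2$, we could cut this path far out, and then cut the finitely many side subtrees before that point, with arbitrarily small total weight $\sum\lambda^{-|z|}$. This contradicts richness.

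So every rich vertex has a descendant, possibly itself, with two rich children. Take one such vertex, and let $v$ be another in the subtree of one of its rich children. □

### 7.3 Two Facts About Forests

**Lemma 7.4** *Let $K\succ0$ with $w>0$. There is a random forest $F\subseteq H$ such that, for every edge $e=xy$,*

$$\Pr(e\notin F)\le c_e/w_e+1-\rho_{xy}^2.$$

*Proof:* Put $u=K^{-1}\mathbf 1>0$. Give $xy$ the conductance $w_{xy}u_xu_y$, and join each vertex $v$ to a new vertex with conductance $u_v$. Let $F$ be the random spanning tree of this network, weighted as in Section 6, with the new vertex removed.

The Laplacian restricted to $V$ is $\mathrm{diag}(u)K\,\mathrm{diag}(u)$, so Kirchhoff's formula gives

$$\Pr(e\in F)=w_e\Big(\Sigma_{xx}\frac{u_y}{u_x}+\Sigma_{yy}\frac{u_x}{u_y}-2\Sigma_{xy}\Big)\ge2w_e\big(\sqrt{\Sigma_{xx}\Sigma_{yy}}-\Sigma_{xy}\big).$$

Inverting (2) shows that the right side equals

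$$\frac{w_e}{w_e+c_e}\cdot\frac{2\rho_{xy}}{1+\rho_{xy}}.$$

Both factors lie in $[0,1]$. The first is at least $1-c_e/w_e$, and the second is at least $\rho_{xy}^2$. □

An *$\ell$-tripod at $v$* consists of three paths of length $\ell$ from $v$ that are otherwise disjoint. The following count is a finite form of the argument of Burton and Keane (1989).

**Lemma 7.5** *A forest on $n$ vertices has $\ell$-tripods at no more than $n/\ell$ vertices.*

*Proof:* Root each component, and call a vertex *heavy* if it has at least $\ell$ descendants, counting itself. The heavy vertices form a rooted forest. Its leaves have disjoint sets of descendants, so there are at most $n/\ell$ of them. A vertex with an $\ell$-tripod has at least two heavy children, and in a rooted forest the vertices with two or more children are no more numerous than the leaves. □

### 7.4 Above the Threshold

*Proof of (ii):* If no such $\kappa$ existed, a diagonal argument would give a sequence with the same local limit and $\log p(H_n)=o(n)$. We derive a contradiction from this.

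**Case 1: $T$ contains a cycle with positive probability.** For suitable $\ell$ and $s$, a positive proportion of the vertices of $H_n$ have a cycle in their $\ell$-ball and at most $s$ vertices in their $2\ell$-ball. Greedy selection gives $\varepsilon n$ vertex-disjoint cycles of length at most $s$, for some fixed $\varepsilon>0$. By Lemma 4.2 each of these cycles has share less than one, and $p(H_n)$ is at most the product of their shares. This is a contradiction.

**Case 2: $T$ is almost surely a tree.** By Lemma 7.3 and Section 2.3, with positive probability three components of $T-o$ have branching number greater than $\pi/2$. Apply Lemma 7.2 independently in each of them. The variable $d_0$ is independent of the others and can be arbitrarily small. So there is $\kappa_0>0$, not depending on $\ell$, such that the following event has probability at least $\kappa_0$ under $\mu$ and the law of $T$:

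$$\text{there is an }\ell\text{-tripod at }o\text{ with }\quad\sum_{z\ne o}\frac{d_0}{d_z\Theta_z^2}<\frac14,\tag{9}$$

where the sum is over the vertices of the tripod. Fix $\ell>2/\kappa_0$. We transfer (9) to $H_n$ in three steps.

*(a) We may assume that every $c_e$ is small.* By (4), $\log q(H_n)=o(n)$. Choose positive $\delta_n\to0$ with $\log q(H_n)=o(\delta_nn)$. As long as there is an edge whose deletion raises $\log q$ by more than $\delta_n$, delete it. Since $q\le1$, the process stops after $o(n)$ deletions.

The local limit is unchanged. Indeed, a deleted edge affects the $j$-balls of at most $2s$ vertices whose $2j$-balls have size at most $s$. The proportion of vertices with larger $2j$-balls is uniformly small when $s$ is large.

Call the new graph $H_n$, and draw $K$ from the measure defining $\mathbb E^+_{H_n}$. By Lemma 4.2, $\mathbb E^+_{H_n}\eta(c_e)\le e^{\delta_n}\eta(0)$ for every edge. By Lemma 4.1, $c_e\to0$ in probability, uniformly in $e$. Since $w_e$ has density at most $2$, the same is true of $c_e/w_e$.

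*(b) The law on a ball approaches $\mu$.* Fix a finite rooted tree, and consider the vertices of $H_n$ whose $(\ell+1)$-ball is isomorphic to it. The limits in this step are uniform over those vertices. Apply Section 5.1 with $\tau$ the $\ell$-ball and $v_0$ its centre.

Given $i<j$, let $z_0,\dots,z_s$ be the path in $\tau$ from $v_i$ to $v_j$. Each walk counted by $b_{ij}$ can be continued along $z_s,\dots,z_1$ to give a walk counted by $c_{z_0z_1}$. Hence

$$c_{z_0z_1}\ge b_{ij}\prod_{l=2}^s\frac{w_{z_{l-1}z_l}}{k_{z_l}}.$$

The $w$'s have bounded densities, and the $k$'s have fixed gamma laws. So (a) implies $b\to0$ in probability.

By Lemma 5.1 and dominated convergence, the law of $(\xi,d)$ tends to $\mu$ in total variation. The correlations on $\tau$ are continuous functions of $(b,\xi,d)$, by (5). Thus (6) holds up to an error that tends to zero in probability.

*(c) There are too many tripods.* Choose a vertex of $H_n$ uniformly. Sum over the possible $(\ell+1)$-balls and use (a), (b) and (9). With probability at least $\kappa_0-o(1)$, there is an $\ell$-tripod at the chosen vertex whose edges satisfy

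$$\sum_{e=xy}\big(c_e/w_e+1-\rho_{xy}^2\big)<\tfrac12.$$

Given $K$, such a tripod lies in the forest of Lemma 7.4 with probability at least $\frac12$. The expected number of vertices at which this forest has an $\ell$-tripod is therefore at least $(\kappa_0/2-o(1))n$. Since $\ell>2/\kappa_0$, this contradicts Lemma 7.5. □

### 7.5 Consequences

**Corollary 7.6** *Let $H_n$ contain each possible edge independently with probability $c/n$.*

*(i) If $c<\pi/2$, then for all $n$,*

$$\mathbb E\log\frac1{p(H_n)}\le\frac{\pi^2}4(2+c)\sum_{j\ge3}\Big(\frac{2c}\pi\Big)^j<\infty.$$

*If an edge is deleted from every cycle of length less than $g$, the same bound holds with the sum starting at $j=g$.*

*(ii) If $c=\pi/2$, then $n^{-1}\log p(H_n)\to0$ in probability.*

*(iii) If $c>\pi/2$, then for some $\kappa>0$ we have $p(H_n)\le e^{-\kappa n}$ with probability tending to one.*

*Proof:* The expected number of $j$-cycles is at most $c^j/(2j)$. Given that a particular $j$-cycle is present, its expected degree sum is at most $j(2+c)$. So (i) follows from Corollary 6.2.

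The graphs converge locally in probability to the Poisson($c$) Galton–Watson tree, and the empirical third moment of their degrees converges in probability. Every subsequence has a further subsequence along which both convergences are almost sure. Theorem 7.1 then gives (ii) and (iii). □

For $1<c<\pi/2$ the graph has of order $n$ independent cycles. Nevertheless, deleting a number of edges with bounded expectation brings the share arbitrarily close to one, with probability arbitrarily close to one.

The random graph is triangle-free with probability bounded away from zero, so (iii) also holds conditionally on this event. Take all its edges to be bi-directed, or all to be undirected. By Theorem 3.3, for $c>\pi/2$ all but an exponentially small share of the model is then generated by *no* Gaussian DAG with the same independence structure.

**Corollary 7.7** *For every $\Delta$ there is $\kappa>0$ such that $p(H)\le e^{-\kappa|V|}$ whenever all degrees in $H$ lie between $3$ and $\Delta$.*

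*Proof:* Each such graph contains a cycle, so $p(H)<1$. A sequence with $|V|^{-1}\log p\to0$ must therefore have $|V|\to\infty$, and it has a locally convergent subsequence. A tree with minimum degree at least three has branching number at least $2$, so Theorem 7.1(ii) gives a contradiction. □

For an example on each side of the threshold, take $\Delta$-regular graphs with girth tending to infinity, and subdivide every edge once. The limit has branching number $\sqrt{\Delta-1}$. The share is $e^{-o(n)}$ for $\Delta=3$ and exponentially small for $\Delta=4$.

**Corollary 7.8** *For every graph $H$,*

$$1\le\operatorname{vol}\mathcal E(H)\,(2/\pi)^m\prod_v\Gamma\big(1+\tfrac12\deg v\big)\le 1/p(H).$$

*Proof:* The middle expression is $z(H)=q(H)/p(H)$. Apply (4). □

Thus the degrees determine the volume of the standardized parameter space up to a factor $e^{o(n)}$ in Theorem 7.1(i), and up to a factor bounded in probability in Corollary 7.6(i).

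## 8 Relation to Other Work

### 8.1 Hidden Variable Representations

The closest work is that of Drton and Yu (2010). They show that one hidden variable per edge parametrizes a whole covariance graph model exactly when the graph is a forest, and they describe the image for a single cycle. They also estimate its share by simulation for cycles of lengths three to seven, obtaining values from $0.78$ to $0.99$. They use spherical volume, so their numbers differ from ours.

Fox et al. (2015) show, for chain graphs with bi-directed edges, that some hidden variable DAG generates the whole model exactly when the bi-directed part is decomposable. We know of no earlier result on the size of the share for large graphs with many cycles.

### 8.2 Walk-Summability

The term is due to Malioutov et al. (2006), who show that Gaussian belief propagation converges when the concentration matrix is walk-summable. Our $p(H)$ is the probability that their condition holds when the partial correlations are uniformly distributed on $\mathcal E(H)$.

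### 8.3 G-Wishart Integrals

The integral $Z(H)$ is a G-Wishart normalizing constant with shape parameter $\delta=2$. The coordinates in Section 5.1 adapt the Cholesky coordinates of Atay-Kayis and Massam (2005). Letac et al. (2017) study the effect of deleting one edge, and the inequality $z(H-e)\le z(H)$ corresponds to their Proposition 2.2.

Letac et al. also bound the error of an approximation to the ratio of constants by a sum over paths. Each step of a path carries the factor $\Gamma(\delta/2)/\{\sqrt\pi\,\Gamma((\delta+1)/2)\}$, which equals $2/\pi$ at $\delta=2$. Their bound requires the paths between the endpoints of the edge to be disjoint, and they explain why the argument fails otherwise. At $\delta=2$, Lemma 5.1 handles overlapping paths by restricting to $w\ge0$, and Theorem 6.1 then controls the whole cone.

Bounding the inverse of a random matrix by moments of path weights is a standard method in localization theory. Collevecchio and Zeng (2021) apply it to a different law on positive definite matrices with non-positive off-diagonal entries.

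## 9 Discussion

Ancestral graphs represent exactly the independence models obtained from DAGs by marginalizing and conditioning. We have shown that, for Gaussian distributions on sparse graphs, the quality of this correspondence changes abruptly at branching number $\pi/2$. The proof explains why the threshold is sharp. The number $2/\pi$ is both the mean of $\theta$, which controls sums over paths, and the minimum of $\mathbb E\theta^s$, which controls the existence of a single path of strong correlations.

The results have three limitations.

First, the constant refers to volume in standardized coordinates. It is natural to conjecture that the threshold under a G-Wishart law with identity scale and shape $\delta>2$ is $\sqrt\pi\,\Gamma((\delta+1)/2)/\Gamma(\delta/2)$. We have not proved this. The mean and the minimum no longer coincide in that case.

Second, Theorem 3.3 concerns Gaussian DAGs and graphs without triangles. When there are triangles, Theorem 7.1 still describes the canonical DAG, but hidden variables with three or more children can generate more.

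Third, the proof gives no value for $\kappa$. It also does not determine whether the share of a random graph remains of constant order at $c=\pi/2$.

## A Appendix

### A.1 The Triangle and the Four-Cycle

Let $H$ be a cycle and $e=xy$ one of its edges. Since $H-e$ is a path, the signs on its edges can be removed by changing the signs of variables. So by (2), a matrix $K\succ0$ is walk-summable exactly when $|w_e|+|c_e|<\sqrt{\alpha\beta}$. It follows that $p(H)=\Pr(|\gamma|>|c_e|)$, where $c_e$ has its law under $\mathbb E_H$, and $\gamma$ is independent of it with density $(2/\pi)\phi$.

Let $\zeta_0,\zeta_1,\zeta_2$ be normal with mean zero and variance $\frac12$, and let $d$ be gamma with shape $3/2$, all independent. Then $\gamma$ has the law of $\zeta_0\sqrt d$.

Put $G=K_{RR}^{-1}$, where $R=V\setminus\{x,y\}$, and let $x',y'$ be the neighbours of $x,y$ in $R$. After integrating out $k_x,k_y,w_e$, the density is proportional to

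$$\exp\{-\operatorname{tr}K_{RR}-w_{xx'}^2G_{x'x'}-w_{yy'}^2G_{y'y'}\}.$$

So $c_e$ has the law of $\zeta_1\zeta_2\rho$, where $\rho=G_{x'y'}/\sqrt{G_{x'x'}G_{y'y'}}$ is independent of the $\zeta$'s, and $K_{RR}$ has density proportional to $e^{-\operatorname{tr}K_{RR}}(G_{x'x'}G_{y'y'})^{-1/2}$. For the triangle $\rho=1$. For the four-cycle, $|\rho|$ has density $\frac32(1-\rho^2)$ on $(0,1)$.

By the reflection formula for $\Gamma$, the variable $\log|\zeta_1\zeta_2/\gamma|$ has characteristic function $(1-it)/\cosh^2(\pi t/2)$. Its density is therefore $f+f'$, where $f(s)=2s/(\pi^2\sinh s)$. Thus

$$1-p(H)=\int_0^\infty(f+f')(s)\Pr(|\rho|>e^{-s})\,ds.$$

For the triangle this is $\frac12-f(0)=\frac12-\frac2{\pi^2}$. For the four-cycle, integration by parts gives

$$\int_0^\infty f(s)(1-3e^{-s}+2e^{-3s})\,ds=\frac13-\frac2{\pi^2},$$

using $\int_0^\infty se^{-js}/\sinh s\,ds=2\sum_{i\ge0}(2i+1+j)^{-2}$.
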